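# Best strong approximation of the uniform empirical process from kernel copula estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel copula estimators are computed from ranks, whereas the uniform empirical process requires the margins. For every bivariate copula, we determine how closely the former can reproduce the latter. The smallest possible error obeys an exact law of the iterated logarithm. It is attained, uniformly in bandwidth, by a linear transform of the deviation of the *local linear*, *mirror-reflection* or *transformation* estimator. The constant vanishes exactly when no infinitesimal change of the margins has finite Fisher information. This is the case for a Baire-typical copula, and for a circular band copula if and only if its width is irrational. The best almost sure rate over all copulas is $\log n/(\sqrt n\log\log n)$.

## 1. Introduction

Consider a random pair $(X,Y)$ with continuous marginal distribution functions $F$ and $G$. By Sklar [18] (1959), its dependence is described by a unique copula $C$, the distribution function of $Z=(U,V)=(F(X),G(Y))$. We write $\mu$ for the law of $Z$ and make no assumption on it.

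Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. With known margins one can compute $Z_i=(U_i,V_i)$ and the *uniform empirical process*
$$\widetilde{\mathbb C}_n=\sqrt n\,(\widetilde C_n-C),\qquad \widetilde C_n(u,v)=\frac1n\sum_{i=1}^n\mathbb I\{U_i\le u,\ V_i\le v\}.$$
Otherwise one uses the pseudo-observations $\hat Z_i=(\hat U_i,\hat V_i)=\frac n{n+1}(F_n(X_i),G_n(Y_i))$, where $F_n,G_n$ are the empirical margins. Their empirical distribution function $C_n$ is, up to $O(1/n)$, the empirical copula of Deheuvels [5] (1979).

Smooth versions were introduced by Gijbels and Mielniczuk [10] (1990), Fermanian *et al.* [8] (2004), Chen and Huang [4] (2007) and Omelka *et al.* [15] (2009). We take them in their rank-based form
$$\hat C_{n,h}(u,v)=\frac1n\sum_{i=1}^n\mathcal K_h(u,\hat U_i)\,\mathcal K_h(v,\hat V_i),\qquad 0<h<1.$$
Let $k$ be a bounded symmetric probability density on $[-1,1]$, with distribution function $K$. The transformation, mirror-reflection and local linear estimators correspond to
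$$\mathcal K^{(T)}_h(u,x)=K\Big(\frac{\phi^{-1}(u)-\phi^{-1}(x)}h\Big),\qquad 
\mathcal K_h^{(MR)}(u,x)=\sum_{x'=x,-x,2-x}\Big[K\Big(\frac{u-x'}h\Big)-K\Big(\frac{-x'}h\Big)\Big],$$
$$\mathcal K_h^{(LL)}(u,x)=\int_{(u-1)/h}^{(u-x)/h}\frac{(m_2-m_1t)\,k(t)}{m_0m_2-m_1^2}\,dt,\qquad m_j=\int_{(u-1)/h}^{u/h}t^jk(t)\,dt .$$
Here $\phi$ is a $C^1$ bijection from an open interval onto $(0,1)$, with $\phi'>0$. The *deviation* of the estimator is $\hat D_{n,h}=\hat C_{n,h}-\mathbb E\hat C_{n,h}$.

Ba, Seck and Lo [2] (2016) study this deviation by identifying it with the uniform empirical process. They use the identity $\widetilde{\mathbb C}_n=\sqrt n(C_n-C)+n^{-1/2}$, and a proposition which implies that, almost surely and uniformly over small bandwidths,
$$\|\sqrt n\hat D_{n,h}-\widetilde{\mathbb C}_n\|_\infty=o\big(\sqrt{\log\log n}\big).\tag{1.1}$$
Neither statement can hold as written for rank-based estimators. The margins of $C_n$ are non-random, and those of $\hat C_{n,h}$ are nearly so for small $h$, while $\widetilde{\mathbb C}_n(\cdot,1)$ converges in law to a Brownian bridge.

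The deviation might nevertheless *determine* $\widetilde{\mathbb C}_n$. We therefore ask: **does (1.1) become true after a suitable transformation of the deviation, and if not, what is the smallest possible error?** The transformation may depend on $C$, as both processes do.

The closest earlier work concerns estimation of the margins when the copula is known. For smooth copulas, Segers, van den Akker and Werker [17] (2008) improve on the variance of $F_n$ and $G_n$, the rate remaining $n^{-1/2}$. Einmahl and van den Akker [7] (2011) construct one non-smooth copula for which the margins can be estimated at rate $\log n/n$. We know of no earlier criterion separating these two behaviours. Genest and Segers [9] (2010) compare the limiting covariances of $C_n$ and $\widetilde C_n$.

We rely on the idea that conditioning on ranks acts as an orthogonal projection. It goes back to Hájek [11] (1968), and was developed for regular models by Bickel and Ritov [3] (1997), Hallin and Werker [12] (2003) and Hoff *et al.* [13] (2014). To treat arbitrary copulas and obtain almost sure constants, we replace likelihood expansions by an exact conditional version of the identity of Stein [19] (1972).

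Section 2 states the results and Section 3 proves them. The Appendix establishes the key proposition used in Section 3.

## 2. Main results

Put $a_n=\sqrt{2\log\log n}$. Let $\mathcal R_n$ be the $\sigma$-field generated by the ranks of the first $n$ observations; it increases with $n$. A *rank approximation* is any sequence of random functions $T_n$ on $[0,1]^2$ whose values are $\mathcal R_n$-measurable. Our lower bounds involve only countably many of these values.

Let $L_0^2$ be the space of centred elements of $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $z=(u,v)$, set $I_z=\mathbb I_{[0,u]\times[0,v]}-C(z)$. We call $s\in L^2_0$ a *marginal score* if there are continuous functions $f,g$ on $[0,1]$ such that
$$\int s\varphi\,d\mu=-\int\big[f(u)\,\partial_1\varphi(u,v)+g(v)\,\partial_2\varphi(u,v)\big]\,d\mu\qquad\text{for all }\varphi\in C^1([0,1]^2).\tag{2.1}$$
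Thus $s$ is the score, in a weak sense, of the change of margins $(u,v)\mapsto(u-\epsilon f(u),v-\epsilon g(v))$, and $\|s\|^2$ is its Fisher information. Taking $\varphi$ to depend on one variable gives
$$f(u)=\langle s,I_{(u,1)}\rangle,\qquad g(v)=\langle s,I_{(1,v)}\rangle.\tag{2.2}$$
Hence $f$ and $g$ vanish at $0$ and $1$, and are absolutely continuous with square-integrable derivatives. It also follows that the marginal scores form a closed subspace $\mathcal T$ of $L_0^2$.

Let $P$ be the orthogonal projection onto $\mathcal T$, and let $\mathbb B$ be an isonormal Gaussian process on $L_0^2$. Define
$$\rho(C)=\max_{z\in[0,1]^2}\|PI_z\|,\qquad \mathbb W(z)=\mathbb B(PI_z),$$
where we take the continuous version of $\mathbb W$ given in Section 3.3. We say that $C$ is *rigid* if $\mathcal T=\{0\}$. Since the $I_z$ span a dense subspace of $L_0^2$, this is equivalent to $\rho(C)=0$.

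**Theorem 2.1.** *For every copula and every rank approximation, almost surely*
$$\limsup_{n\to\infty}a_n^{-1}\|T_n-\widetilde{\mathbb C}_n\|_\infty\ge\rho(C).\tag{2.3}$$
*Moreover, for every $x\geq 0$,*
$$\liminf_{n\to\infty}\mathbb P\big(\|T_n-\widetilde{\mathbb C}_n\|_\infty>x\big)\ge\mathbb P\big(\|\mathbb W\|_\infty>x\big).\tag{2.4}$$

**Theorem 2.2.** *Let $C$ be any copula, and let $0<b_n<1$ with $b_n\to0$. There are non-random linear operators $\Lambda_n$ of finite rank such that, for each of the three estimators, the error*
$$E_n=\sup_{0<h\le b_n}\big\|\Lambda_n(\sqrt n\hat D_{n,h})-\widetilde{\mathbb C}_n\big\|_\infty$$
*converges in law to $\|\mathbb W\|_\infty$ and satisfies*
$$\limsup_{n\to\infty}a_n^{-1}E_n=\rho(C)\quad\text{almost surely.}$$

Together these theorems settle when (1.1) can be repaired.

**Corollary 1.** *The following are equivalent.*

1. *$C$ is rigid.*
2. *There are linear operators $\Lambda_n$ for which $E_n=o(a_n)$ almost surely.*
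3. *Some rank approximation satisfies $\|T_n-\widetilde{\mathbb C}_n\|_\infty\to0$ in probability.*

We next examine which copulas are rigid. For $0<\theta<1$, let $C_\theta$ be the *circular band copula*, with density $c_\theta(u,v)=\theta^{-1}\mathbb I\{(v-u)\bmod1\le\theta\}$.

**Theorem 2.3.**

*(a) Suppose that $C$ has a positive $C^1$ density $c$ on $(0,1)^2$, and that $(\partial_1c)^2/c$ is integrable over $J\times(0,1)$ for some nonempty open interval $J$. Then $C$ is not rigid.*

*(b) $C_\theta$ is rigid if and only if $\theta$ is irrational. If $\theta=p/q$ in lowest terms, then*
$$\frac1{2\sqrt2\,q}\le\rho(C_\theta)\le\frac1{\sqrt2\,q}.$$

*(c) The rigid copulas form a dense $G_\delta$ set in the space of copulas with the uniform distance.*

Finally, the error $O(n^{-1/2})$ asserted in [2] is never attainable, and we identify the best rate that is.

**Theorem 2.4.**

*(a) For every copula and every rank approximation, almost surely*
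$$\limsup_{n\to\infty}\frac{\sqrt n\,\log\log n}{\log n}\,\|T_n-\widetilde{\mathbb C}_n\|_\infty\ge\frac1{2000}.$$

*(b) There are a copula and a rank approximation for which this upper limit is almost surely bounded by a finite constant.*

**Remark.**

1) Always $\rho(C)\le1/2$. Equality holds under independence, where $I_{(1/2,1)}\in\mathcal T$. Theorem 2.3(a) applies, for example, to the Gaussian and Frank copulas.

2) Theorem 2.2 needs no lower bound on $h$ or $b_n$. Its operators come from a diagonal argument and are not offered as a numerical procedure.

3) If $T_n$ is as in Corollary 1(3), then $F_n-n^{-1/2}T_n(F_n,1)$ estimates $F$ with uniform error $o_{\mathbb P}(n^{-1/2})$. This follows from $F_n=F+n^{-1/2}\widetilde{\mathbb C}_n(F,1)$ and asymptotic equicontinuity. Faster than root-$n$ estimation, discovered in [7], is therefore possible for a Baire-typical copula.

4) The rate in [7] concerns the margins themselves, and corresponds to $\log n/\sqrt n$ on our scale. Theorem 2.4 shows that for $\widetilde{\mathbb C}_n$ one can gain a factor $\log\log n$, and no more. We have not optimized its constants.

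## 3. Proofs

### 3.1. A key proposition

Write $\mathbb G_nr=n^{-1/2}\sum_{i\le n}(r(Z_i)-\int r\,d\mu)$, so that $\widetilde{\mathbb C}_n(z)=\mathbb G_nI_z$. Let $Q=\mathrm{Id}-P$ on $L_0^2$. Distances in the square are taken in the maximum norm. Note that
$$\max_{i\le n}|\hat Z_i-Z_i|\le n^{-1/2}\|\widetilde{\mathbb C}_n\|_\infty+n^{-1}.\tag{3.1}$$
We use two classical facts.

- **(F1)** (Kiefer [14].) $\mathbb P(\|\widetilde{\mathbb C}_n\|_\infty>x)\le c_1e^{-x^2}$ for all $n$ and $x>0$, with an absolute constant $c_1$.
- **(F2)** (Dudley and Philipp [6].) If $\mathcal F\subset L^2_0$ is a uniformly bounded, pointwise measurable Donsker class, then $\limsup_n a_n^{-1}\sup_{r\in\mathcal F}|\mathbb G_nr|=\sup_{r\in\mathcal F}\|r\|$ almost surely.

For $\varphi\in C^1([0,1]^2)$, define a bounded element of $L_0^2$ by
$$A\varphi(x,y)=\varphi(x,y)-\int\varphi\,d\mu+\int\big[\partial_1\varphi(u,v)(\mathbb I\{x\le u\}-u)+\partial_2\varphi(u,v)(\mathbb I\{y\le v\}-v)\big]d\mu(u,v).$$
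For continuous $w$, put $\ell_w(D)=\int_{[0,1]^2}w(z)D(z)\,dz$ and $\varphi_w(x,y)=\int_x^1\int_y^1w$. Since $\mu$ has uniform margins,
$$\int|\partial_i\varphi_w|\,d\mu\le\|w\|_1:=\int|w(z)|\,dz,\qquad i=1,2.\tag{3.2}$$
Let $\mathcal W=C_c^\infty((0,1)^2)$ and $S_n(w)=\sqrt n\,\ell_w(C_n-C)$. The following is proved in the Appendix.

**Proposition 1.** *For every copula:*

**(P.i)** *$\{A\varphi_w:w\in\mathcal W\}$ is a dense linear subspace of $\mathcal T^\perp$.*

**(P.ii)** *For $w\in\mathcal W$, $S_n(w)-\mathbb G_nA\varphi_w\to0$ almost surely and in $L^4$. There are constants $\epsilon_n\to0$ such that, for large $n$ and each of the three estimators,*
$$\sup_{0<h\le b_n}|\ell_w(\sqrt n\hat D_{n,h})-S_n(w)|\le\epsilon_n(1+\|\widetilde{\mathbb C}_n\|_\infty).$$

**(P.iii)** *Let $s,f,g$ satisfy (2.1), let $t\in C^1([0,1]^2)$ and let $\Psi\in C^1(\mathbb R)$. For every $n$,*
$$\mathbb E\big[\mathbb G_ns\;\Psi(\mathbb G_nt)\mid\mathcal R_n\big]=\mathbb E\big[\Gamma_n\Psi'(\mathbb G_nt)\mid\mathcal R_n\big],\qquad\Gamma_n=-\frac1n\sum_{i=1}^n(f\partial_1t+g\partial_2t)(Z_i).$$

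By (2.1), $\Gamma_n$ is an average of bounded independent variables with mean $\langle s,t\rangle$. Hence $\mathbb E|\Gamma_n-\langle s,t\rangle|=O(n^{-1/2})$.

**Corollary 2.** *Let $s_1,\dots,s_d\in\mathcal T$. The conditional law of $(\mathbb G_ns_j)_{j\le d}$ given $\mathcal R_n$ converges in probability, in the bounded Lipschitz distance, to the law of $(\mathbb B(s_j))_{j\le d}$.*

*Proof.* For $s\in\mathcal T$ let $\chi_n(\lambda)=\mathbb E[e^{i\lambda\mathbb G_ns}\mid\mathcal R_n]$. Apply (P.iii) with $\Psi(x)=e^{i\lambda x}$ and a centred $t$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big|\chi_n'(\lambda)+\lambda\|s\|^2\chi_n(\lambda)\big|\le\big(2|\lambda|\|s\|+\lambda^2\|s\|^2\big)\|s-t\|+|\lambda|\,\mathbb E|\Gamma_n-\langle s,t\rangle|.$$
As $C^1$ is dense in $L^2(\mu)$, the left side tends to zero locally uniformly in $\lambda$. Integrating the derivative of $e^{\lambda^2\|s\|^2/2}\chi_n(\lambda)$ gives $\chi_n(\lambda)\to e^{-\lambda^2\|s\|^2/2}$ in $L^1$.

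Apply this to all linear combinations of the $s_j$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the conditional characteristic functions converge Lebesgue-almost everywhere to the Gaussian one. This implies weak convergence along that subsequence, and the claim follows. ∎

### 3.2. Proof of Theorem 2.1

We begin with (2.4). Fix $z_1,\dots,z_d$. By (P.i) and (P.ii), the $L^2$ distance from $\mathbb G_nQI_{z_j}$ to the $\mathcal R_n$-measurable variables tends to zero. Hence
$$\big(\widetilde{\mathbb C}_n(z_j)-T_n(z_j)\big)_j=(\mathbb G_nPI_{z_j})_j+y_n+o_{\mathbb P}(1),$$
with $y_n$ measurable for $\mathcal R_n$.

Let $\psi(y)=\min\{1,(\max_j|y_j|-x)_+/\epsilon\}$ and $W=(\mathbb W(z_j))_j$. The translates of $\psi$ are uniformly bounded and Lipschitz. Its sublevel sets are convex and symmetric, so Anderson's inequality [1] gives $\mathbb E\psi(W+y)\ge\mathbb E\psi(W)$ for all $y$. By Corollary 2, the left side of (2.4) is at least $\mathbb E\psi(W)$. Let $\epsilon\downarrow0$, and let the $z_j$ exhaust a dense set. This proves (2.4).

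For (2.3), suppose that $\rho=\rho(C)>0$ and choose $z$ with $\|PI_z\|=\rho$. Put $s=PI_z/\rho$ and fix $0<\delta<1/20$. Choose $w\in\mathcal W$ and a centred $t\in C^1$ with
$$\|QI_z-A\varphi_w\|\le\delta,\qquad\langle s,t\rangle=1,\qquad\|s-t\|\le\delta.$$
Set $\zeta_n=\mathbb G_nt$ and $T_n'=(T_n(z)-S_n(w))/\rho$. By (P.ii) and the Hartman–Wintner law,
$$\limsup_n a_n^{-1}\big|\widetilde{\mathbb C}_n(z)-T_n(z)-\rho(\zeta_n-T_n')\big|\le2\delta\quad\text{a.s.}$$
Since $\delta$ is arbitrary, it suffices to prove that
$$|\zeta_n-T'_n|\ge(1-9\delta)a_n\quad\text{infinitely often, almost surely.}\tag{3.3}$$

**Step 1: a conditional tail bound.** Write $a=a_n$, $\gamma=3\delta a$, $b=(1-4\delta)a$ and $r=s-t$. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ supported in $[-2\gamma,b]$ and nondecreasing on $(-\infty,b-\gamma]$, with $|\chi'|\le2/\gamma$ everywhere and $\chi'\ge1/(4\gamma)$ on $[-\gamma,\gamma]$. Let
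$$\Psi(x)=\chi(x)\exp\big\{\tfrac12(x+\gamma)^2-\tfrac12(b+\gamma)^2\big\}.$$
Then $0\le\Psi\le1$, and $|\Psi'|\le a$ for large $n$. With $\kappa_n=(\log n)^{-(1-\delta)^2}$,
$$\Psi'(x)-(x+\gamma)\Psi(x)\ge\frac{\kappa_n}{4\gamma}\mathbb I\{|x|\le\gamma\}-\frac2\gamma\mathbb I\{x\ge(1-7\delta)a\}.$$
By (P.iii), the conditional expectation of the left side at $x=\zeta_n$ equals that of $(1-\Gamma_n)\Psi'(\zeta_n)+(\mathbb G_nr-\gamma)\Psi(\zeta_n)$. This last variable is at most
$$\xi_n=a|\Gamma_n-1|+(|\mathbb G_nr|-\gamma)_+ .$$
The same argument applies to $(-s,-t)$. So, for either sign,
$$\mathbb P\big(\pm\zeta_n\ge(1-7\delta)a\mid\mathcal R_n\big)\ge\frac{\kappa_n}8\,\mathbb P(|\zeta_n|\le\gamma\mid\mathcal R_n)-\frac\gamma2\,\mathbb E[\xi_n\mid\mathcal R_n].\tag{3.4}$$

**Step 2: summation.** Let $n_j=q^j$, with an integer $q\ge3$. We claim that
$$\sum_j\mathbb E\xi_{n_j}/a_{n_j}<\infty.\tag{3.5}$$
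The contribution of $\Gamma_n$ is $O(n^{-1/2})$. For the other term, let $\tau=\delta\sqrt n/a$, $r'=r\,\mathbb I\{|r|\le\tau\}$, $r''=r-r'$ and $\lambda=a/(2\delta)$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\lambda\mathbb G_nr'}\le e^{a^2/4}$. Hence
$$\mathbb E(|\mathbb G_nr'|-\gamma)_+\le2\lambda^{-1}e^{a^2/4-\lambda\gamma}=O\big((\log n)^{-5/2}\big).$$
Also $a^{-1}\mathbb E|\mathbb G_nr''|\le2\delta^{-1}\tau\int_{|r|>\tau}|r|\,d\mu$. Along $(n_j)$ the levels $\tau$ grow geometrically, so the sum of these terms is at most a constant times $\|r\|^2$. This proves (3.5).

Now $\sum_j\kappa_{n_j}a_{n_j}^{-2}=\infty$, and $\mathbb P(|\zeta_n|>\gamma)\to0$. Therefore
$$\sum_j\kappa_{n_j}a_{n_j}^{-2}\,\mathbb P\big(|\zeta_{n_j}|\le3\delta a_{n_j}\mid\mathcal R_{n_j}\big)=\infty\quad\text{a.s.},$$
because the ratio of the partial sums of these two series tends to $1$ in $L^1$. Choose $\mathcal R_{n_j}$-measurable signs $\sigma_j$ with $\sigma_jT'_{n_j}\le0$. Dividing (3.4) by $a_n^2$, summing and using (3.5), we obtain in particular
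$$\sum_j\mathbb P\big(\sigma_j\zeta_{n_j}\ge(1-7\delta)a_{n_j}\mid\mathcal R_{n_j}\big)=\infty\quad\text{a.s.}\tag{3.6}$$

**Step 3: adapted events.** Define $\zeta_j^*$ like $\zeta_{n_j}$, with each $Z_i$ replaced by its pseudo-observation in the sample of size $n_{j+1}$. By (3.1),
$$|\zeta_j^*-\zeta_{n_j}|\le c_t\,q^{-1/2}(1+\|\widetilde{\mathbb C}_{n_{j+1}}\|_\infty),$$
where $c_t$ depends only on $t$. By (F1), for $q$ large the events $B_j=\{|\zeta^*_j-\zeta_{n_j}|>\delta a_{n_j}\}$ have summable probabilities.

The event $A_j=\{\sigma_j\zeta_j^*\ge(1-8\delta)a_{n_j}\}$ belongs to $\mathcal R_{n_{j+1}}$, and (3.6) gives $\sum_j\mathbb P(A_j\mid\mathcal R_{n_j})=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_j$ occur. Only finitely many $B_j$ occur, so (3.3) holds. ∎

### 3.3. Proof of Theorem 2.2

By (P.i) and Gram–Schmidt orthogonalization, $\mathcal T^\perp$ has an orthonormal basis $e_j=A\varphi_{w_j}$ with $w_j\in\mathcal W$. If this basis is finite or empty, the sums below stop accordingly. Let $Q_m$ be the projection onto the span of $e_1,\dots,e_m$, and set
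$$(\Lambda^{(m)}D)(z)=\sum_{j\le m}\ell_{w_j}(D)\,\langle e_j,I_z\rangle.$$
Let $E_{n,m}$ be the error obtained with $\Lambda^{(m)}$. By (P.ii), (F1) and (F2),
$$E_{n,m}-\sup_z|\mathbb G_n(I_z-Q_mI_z)|$$
is $o(a_n)$ almost surely and tends to zero in probability.

The class $\{I_z-Q_mI_z\}$ satisfies the assumptions of (F2). Indeed, its members are indicators of quadrants plus bounded linear combinations of $1,e_1,\dots,e_m$, with coefficients continuous in $z$. Thus
$$\limsup_na_n^{-1}E_{n,m}=\rho_m:=\max_z\|I_z-Q_mI_z\|\quad\text{a.s.},$$
and $E_{n,m}$ converges in law to $\|\mathbb W_m\|_\infty$, where $\mathbb W_m(z)=\mathbb B(I_z-Q_mI_z)$.

By Dini's theorem, $\rho_m\downarrow\rho(C)$. The $C$-Brownian bridge $z\mapsto\mathbb B(I_z)$ has continuous paths, and $z\mapsto\mathbb B(Q_mI_z)$ is its conditional expectation given $\mathbb B(e_1),\dots,\mathbb B(e_m)$. By martingale convergence in the space of continuous functions, $\mathbb W_m$ converges uniformly, almost surely, to a continuous version of $\mathbb W$.

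Choose $N_1<N_2<\cdots$ such that, for all three estimators,
$$\mathbb P\Big(\sup_{n\ge N_m}a_n^{-1}E_{n,m}>\rho_m+1/m\Big)\le2^{-m},$$
and such that, for $n\ge N_m$, the laws of $E_{n,m}$ and $\|\mathbb W_m\|_\infty$ are within Prokhorov distance $1/m$. Put $\Lambda_n=\Lambda^{(m)}$ for $N_m\le n<N_{m+1}$.

Then $E_n$ converges in law to $\|\mathbb W\|_\infty$, and the Borel–Cantelli lemma gives $\limsup a_n^{-1}E_n\le\rho(C)$. The opposite inequality is (2.3) with $T_n=\Lambda_n(\sqrt n\hat D_{n,b_n})$. ∎

### 3.4. Proof of Theorem 2.3

**(a)** Take a nonzero $f\in C_c^\infty(J)$, $g=0$ and $s=\partial_1(fc)/c$. The assumption gives $s\in L^2(\mu)$, and integration by parts in $u$ gives (2.1). By (2.2), $s\ne0$.

**(b)** For later use we treat the density $c=(1-\epsilon)c_0+\epsilon c_\theta$, where $0<\epsilon\le1$ and $c_0$ is a polynomial copula density. Let $s\in\mathcal T$, and write $\oplus$ for addition modulo $1$.

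Apply the Gauss–Green formula to the right side of (2.1), on each polygon cut out by the edges of the band. The sides of the unit square contribute nothing, since $f$ and $g$ vanish at $0$ and $1$. We obtain
$$\int s\varphi c\,dz=\int\varphi\,[\partial_1(fc)+\partial_2(gc)]\,dz+\frac\epsilon\theta\int_0^1\Big[\varphi(u,u)\big(g(u)-f(u)\big)-\varphi(u,u\oplus\theta)\big(g(u\oplus\theta)-f(u)\big)\Big]du,$$
where the derivatives are taken off the edges. The last term is the only one given by a singular measure, so it must vanish. Hence
$$g=f,\qquad f(u\oplus\theta)=f(u).\tag{3.7}$$
If $\theta$ is irrational, continuity and $f(0)=0$ force $f=g=0$. Then $s=0$.

Now let $\theta=p/q$ and $\epsilon=1$. The same computation shows that $\mathcal T$ consists exactly of the functions $s=f'(u)+f'(v)$, where $f$ is absolutely continuous and $1/q$-periodic, $f(0)=0$ and $f'\in L^2$. As $\mathbb E[f'(V)\mid U]=0$, we have $\|s\|^2=2\int_0^1f'^2$.

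On one period $f$ vanishes at both ends, and the Cauchy–Schwarz inequality gives
$$\|f\|_\infty\le\frac1{2q}\Big(\int_0^1f'^2\Big)^{1/2}=\frac{\|s\|}{2\sqrt2\,q},$$
with equality for a triangular wave. Moreover,
$$\|f\|_\infty\le\sup_z|\langle s,I_z\rangle|\le2\|f\|_\infty.$$
The first inequality follows from (2.2). For the second, (2.1) with $\varphi=\varphi_w$ and (3.2) give $|\int w(z)\langle s,I_z\rangle dz|\le2\|f\|_\infty\|w\|_1$ for all continuous $w$. Taking the supremum over $s\in\mathcal T$ with $\|s\|=1$ proves (b).

**(c)** Bernstein copulas have polynomial densities and are dense. The mixtures treated above, with $\theta$ irrational and $\epsilon$ small, therefore form a dense set of rigid copulas.

By (P.i),
$$\rho(C)=\max_z\inf_{w\in\mathcal W}\|I_z-A\varphi_w\|_{L^2(\mu)}.$$
For fixed $w$, this norm is jointly continuous in $(z,C)$. Indeed, uniform convergence of copulas implies weak convergence, and horizontal and vertical lines are null sets. The corresponding functions $A\varphi_w$ then converge pointwise. They are uniformly Lipschitz, so they converge uniformly. Finally, $\|I_z-I_{z'}\|^2\le2|z-z'|$ for every copula.

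An infimum of continuous functions is upper semicontinuous, and so is its maximum over a compact parameter set. Hence $\rho$ is upper semicontinuous, and $\{\rho=0\}=\bigcap_j\{\rho<1/j\}$ is a $G_\delta$ set. ∎

### 3.5. Proof of Theorem 2.4(a)

We find many small clusters of observations that can be moved without changing any rank.

**Step 1: choice of scale.** For a large integer $m$, put
$$n=2^m,\qquad l=\lceil24\log_2m\rceil,\qquad N=2^l,\qquad L=\lfloor m/(40l)\rfloor\sim\frac{\log n}{960\log\log n}.$$
Divide the unit square into $n$ equal columns and $n$ equal rows, whose intersections we call *cells*. Divide each column into $N$ equal vertical *strips*.

Let $H(m)$ be the entropy, in bits, of the cell containing $Z$. Since $U$ is uniform, $H(m)\ge m$. Therefore $H(m+l)-H(m)\ge l/2$ for infinitely many $m$; otherwise, iterating $m\mapsto m+l$ would give $H(m)\le m/2+O(1)$ along a sequence. By subadditivity of entropy, and after exchanging the coordinates if necessary, the conditional entropy of the strip given the cell is at least $l/4$ for infinitely many $m$. We consider only these $m$.

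Call a cell $\Delta$ *spread* if the entropy of the strip under $\mu(\cdot\mid\Delta)$ is at least $l/8$. This entropy never exceeds $l$, so the spread cells have total mass at least $1/8$. Hence at least $n/16$ columns give conditional mass at least $1/16$ to their spread cells. Call these columns *rich*.

Let $\Sigma(\Delta)$ be the set of strips with probability at least $N^{-2}$ under $\mu(\cdot\mid\Delta)$. The other strips have total probability at most $1/N$, so the entropy is at most $2+\log_2|\Sigma(\Delta)|$. For a spread cell, it follows that
$$|\Sigma(\Delta)|\ge N^{1/8}/4\ge4L^2 .$$

**Step 2: an ambiguous cluster.** Draw $L$ independent points from $\mu$ conditioned on one column. Their *pattern* consists of their orderings in the two coordinates. Let $\mathbb P_*$ denote probability given their cells and their pattern, and define their *ambiguity*
$$\alpha=\max_x\ \min\big\{\mathbb P_*(\text{all abscissae}\le x),\ \mathbb P_*(\text{all abscissae}>x)\big\},$$
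where $x$ ranges over the endpoints of the strips. We claim that in a rich column
$$\mathbb E\alpha\ge N^{-9L}.\tag{3.8}$$
Given the cells, the mean of $\alpha$ is at least the smaller of the probabilities of any two events that force the same pattern and put all points on opposite sides of some $x$. We exhibit such events. Masses of cells are conditional on the column.

*Case 1: some spread cell $\Delta$ has mass at least $N^{-4}$.* All $L$ points fall in $\Delta$ with probability at least $N^{-4L}$.

Choose $4L^2$ strips in $\Sigma(\Delta)$. In each, draw an independent auxiliary point from $\mu$ conditioned on that strip and on $\Delta$. By the Erdős–Szekeres theorem, some $2L$ of these points form a monotone sequence. So there is a fixed choice of $2L$ strips and of a direction for which monotonicity has probability at least $N^{-2L}/2$.

Our two events place the $L$ points, in order and monotonically in this direction, in the first $L$ or in the last $L$ of these strips. Given that all points lie in $\Delta$, each event has probability at least $N^{-4L}/2$. This gives (3.8).

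*Case 2: every spread cell has mass less than $N^{-4}$.* Call a pair of strips *popular* if the spread cells $\Delta$ for which $\Sigma(\Delta)$ contains the pair have total mass at least $N^{-3}$. The spread cells for which $\Sigma(\Delta)$ contains an unpopular pair have total mass at most $1/N<1/16$. Hence there are strips $x_1<\dots<x_{2L}$ all of whose pairs are popular.

With probability at least $(N^{-3}-LN^{-4})^L$, the points fall in distinct cells $\Delta_i$ with $x_i,x_{L+i}\in\Sigma(\Delta_i)$. Their vertical order is then fixed. Our two events place point $i$ in $x_i$ for all $i$, or in $x_{L+i}$ for all $i$. Each has conditional probability at least $N^{-2L}$, and (3.8) follows again.

**Step 3: many clusters.** In the sample of size $n$, call a column *isolated* if it contains exactly $L$ observations and their rows contain no other observation. Let $\Xi$ be the sum of the ambiguities of the isolated columns. By (3.8), for large $m$,
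$$\mathbb E\,\Xi\ge\frac n{16}\binom nLn^{-L}\Big(1-\frac{L+1}n\Big)^{n-L}N^{-9L}\ge nN^{-10L}\ge n^{3/4}.$$
Removing or adding an observation changes at most two terms of $\Xi$: that of its own column, and that of one column with a point in its row. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le8n$. Thus $\Xi\to\infty$ in probability.

Condition on the cells of all observations, the patterns of the isolated columns, and the exact positions of all remaining observations. This determines the ranks, and hence $T_n$. The isolated clusters remain independent.

Consider a cluster with ambiguity $\alpha$ and maximizing point $x$. The value $\widetilde{\mathbb C}_n(x,1)$ now depends only on that cluster. It takes each of two values, differing by $L/\sqrt n$, with probability at least $\alpha$. Consequently
$$\mathbb P\Big(\|T_n-\widetilde{\mathbb C}_n\|_\infty<\frac L{2\sqrt n}\Big)\le\mathbb Ee^{-\Xi}\longrightarrow0$$
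along the chosen values of $m$. Almost surely, the error is therefore at least $L/(2\sqrt n)$ infinitely often. ∎

### 3.6. Proof of Theorem 2.4(b)

In the copula below, a small fraction of the observations can be located very accurately. Most of the others allow one coordinate to be recovered from the other.

**The copula.** Let $l_j=\lceil(3/2)^j\rceil$ and $M_j=j+2+2l_j$. Let $U$ be uniform. Let the *type* $J\ge1$ be independent of $U$, with $\mathbb P(J=j)$ proportional to $(2/3)^{j/4}$. Given $J=j$, obtain the binary digits of $V$ from those of $U$ as follows:

- flip digit $j$, and keep the others among the first $j+2$;
- exchange the next two blocks of $l_j$ digits;
- flip each digit $i>M_j$ independently with probability $i^{-1/2}$.

For a fixed type and fixed flips, this map is a measure-preserving involution. So $(U,V)$ is exchangeable with uniform margins, also conditionally on the type.

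Points of type $j$ lie in $2^{M_j}$ closed squares of side $2^{-M_j}$, which we call *$j$-squares*. They are grouped in dyadic squares of side $2^{-j-2}$, which occupy distinct rows and columns. Within a group, in units of $2^{-M_j}$, their lower left corners are
$$(a2^{l_j}+b,\ b2^{l_j}+a),\qquad0\le a,b<2^{l_j}.$$
Hence two $j$-squares either touch or are at distance at least
$$d_j=(2^{l_j}-2)2^{-M_j}=2^{-(1/2+o(1))M_j}.$$
On a $j$-square, $\frac34 2^{-j}\le|v-u|\le\frac54 2^{-j}$. So squares of other types are at distance at least $2^{-j-4}$, which exceeds $d_j$ for large $j$.

Let $m=\lceil\log_2n\rceil$, and let $j_*$ be the first $j$ with $M_j\ge m$. The types $j_*-2$, $j_*-1$, $j_*$, and the event $\{J>j_*-2\}$, each have probability of order $m^{-1/4}$. Below, $n$ is large, and we discard finitely many events of probability $O(n^{-2})$. The Borel–Cantelli lemma justifies this.

**Step 1: preliminary positions.** For each of these three types, the gaps between successive abscissae, and between successive ordinates, are at most $m^2/n$. This includes the gaps at $0$ and $1$.

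Let $j$ be one of these types, and suppose that all observations have been located with error at most $d_j/3$. The observations of type $j$ are then exactly those whose estimate is within $d_j/3$ of a $j$-square. The centre of that square locates them with error at most $2^{1-M_j}$.

Estimate every other abscissa by that of the preceding type-$j$ observation in rank order, or by $0$ if there is none. Do the same for the ordinates. All errors are now at most $2^{1-M_j}+m^2/n$. If $j<j_*$, this is less than $d_{j+1}/3$, because $M_j<m$ and $d_{j+1}=2^{-(3/4+o(1))M_j}$.

By (3.1) and (F1), the pseudo-observations have error at most $m/\sqrt n$, whereas $d_{j_*-2}\ge n^{-1/3-o(1)}$. We may therefore run the procedure for $j=j_*-2,\ j_*-1,\ j_*$. It yields rank-based estimates $(U_i^*,V_i^*)$ with error at most $2m^2/n$.

**Step 2: improving most positions.** Put $m'=m-\lceil3\log_2m\rceil$ and $m''=m-\lceil\frac12\log_2m\rceil$. Call a dyadic interval of length $2^{-m''}$ *bad* if it has a left neighbour containing no ordinate of type $j_*$. Call observation $i$ *good* if:

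- its type is at most $j_*-2$, so that $M_J\le0.7m$;
- none of its digits in $(m',m]$ was flipped;
- $V_i$ is not in a bad interval.

For a good observation, $U_i-V_i$ is within $2^{-m}$ of the grid $2^{-m'}\mathbb Z$. Since $2^{-m'}\ge m^3/(2n)$, rounding $U_i^*-V_i^*$ to this grid finds the correct grid point. For every $i$, let $U_i^{**}$ be $V_i^*$ plus this rounded value. For good observations,
$$|U_i^{**}-U_i|\le2\cdot2^{-m''}+3/n\le\omega:=7\sqrt m/n.\tag{3.9}$$

**Step 3: few observations fail to be good.** Fix $j\le j_*-2$. For dyadic intervals $D$ of length $2^{-m''}$, put $p_D=\mathbb P(V\in D\mid U=u,J=j)$. These weights depend on $u$ only through its first $m''$ digits, and
$$p_D\le\prod_{0.7m<i\le m''}(1-i^{-1/2})\le p:=e^{-\sqrt m/4}.$$
Any $r$ distinct intervals are all bad with probability at most $\beta^r$, where $\beta=e^{-c_2m^{1/4}}$ and $c_2>0$ is a constant. Expanding the product and using $e^x-1\le2x$ on $[0,1]$, we get
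$$\mathbb E\exp\Big(p^{-1}\sum_{D\text{ bad}}p_D\Big)\le\prod_D\big(1+\beta(e^{p_D/p}-1)\big)\le e^{2\beta/p}.$$
Markov's inequality and a union bound over at most $nm$ systems of weights now give
$$\sum_{D\text{ bad}}p_D\le m^{-1/4}\quad\text{for all }u\text{ and all }j\le j_*-2.\tag{3.10}$$

Fix an interval of length $O(m/n)$, and consider the observations with abscissa in it. The number violating one of the first two conditions is binomial with mean $O(m^{3/4})$. Given the observations of type $j_*$, the number violating only the third is also binomial, with mean $O(m^{3/4})$ by (3.10).

A binomial variable with mean $\nu$ is at least $x$ with probability at most $(e\nu/x)^x$. Take $x=c_3m/\log m$ with $c_3$ large, and use a union bound over $O(n)$ intervals. We find an odd integer $L=O(m/\log m)$ such that:

- every interval of length $100m/n$ contains fewer than $L/2$ abscissae of observations that are not good;
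- every interval of length $\omega$ contains at most $L$ abscissae.

By the lower Chernoff bound, every interval of length $100m/n$ in $[0,1]$ also contains more than $L$ abscissae. Hence good observations form a majority among any $L$ consecutive ranks.

**Step 4: medians.** Let $\bar U_i$ be the median of the values $U^{**}$ over a block of $L$ consecutive ranks containing that of $U_i$. By (3.9), $\bar U_i$ is within $\omega$ of the interval spanned by the true abscissae of the block.

If $U_i\le u<\bar U_i$, the rank of $U_i$ must therefore lie between $n\widetilde C_n(u-\omega,1)-L$ and $n\widetilde C_n(u,1)$. For each $u$, this leaves $O(L)$ indices. The case $\bar U_i\le u<U_i$ is symmetric.

Construct $\bar V_i$ in the same way. The empirical distribution function $\bar C_n$ of the points $(\bar U_i,\bar V_i)$ then satisfies $\|\bar C_n-\widetilde C_n\|_\infty=O(L/n)$, with a non-random constant. Take $T_n=\sqrt n(\bar C_n-C)$. ∎

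## Appendix

*Proof of Proposition 1.*

**Verification of (P.i).** For $s\in L_0^2$, define $f$ and $g$ by (2.2). Fubini's theorem gives
$$\langle s,A\varphi\rangle=\int(s\varphi+f\partial_1\varphi+g\partial_2\varphi)\,d\mu.$$
So $s\in\mathcal T$ if and only if $s\perp A\varphi$ for all $\varphi\in C^1$.

Suppose that $s\perp A\varphi_w$ for all $w\in\mathcal W$. By (3.2), $\|A\varphi_w\|_\infty\le4\|w\|_1$, so the same holds for every continuous $w$. Direct integration shows that $A$ annihilates functions of one variable. Every polynomial $\varphi$ is a sum of such functions and of $\varphi_w$ with $w=\partial_1\partial_2\varphi$. Since polynomials are dense in $C^1([0,1]^2)$, we get $s\in\mathcal T$.

**Verification of (P.ii).** The first assertion is a simple case of the classical linearization of rank statistics; see Ruymgaart *et al.* [16] (1972). Let $\varphi=\varphi_w$. Then $S_n(w)=n^{-1/2}\sum_i(\varphi(\hat Z_i)-\int\varphi\,d\mu)$. Also $\sqrt n(\hat U_i-U_i)=\widetilde{\mathbb C}_n(U_i,1)+O(n^{-1/2})$, and similarly for $\hat V_i$. Taylor's formula yields
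$$S_n(w)=\mathbb G_nA\varphi+n^{-3/2}\sum_{i,j\le n}\Theta(Z_i,Z_j)+O\big(n^{-1/2}(1+\|\widetilde{\mathbb C}_n\|_\infty^2)\big).$$
Here $\Theta((u,v),(x,y))$ is the bracket in the definition of $A\varphi$, minus its $\mu$-integral in $(u,v)$. It is bounded and centred in each argument.

In the fourth moment of the double sum, a term vanishes unless each index occurs at least twice. That moment is thus $O(n^4)$. With (F1), we get $\mathbb E|S_n(w)-\mathbb G_nA\varphi|^4=O(n^{-2})$. This proves both modes of convergence, and also that $\mathbb ES_n(w)\to0$.

For $h\le u\le1-h$, both $\mathcal K_h^{(LL)}(u,x)$ and $\mathcal K_h^{(MR)}(u,x)$ equal $K((u-x)/h)$. On the support of $w$, for small $h$, these two estimators therefore coincide with the transformation estimator for $\phi=\mathrm{id}$.

Put $\tau_y(u)=\phi(\phi^{-1}(u)-y)$. On the support of $w$, for small $h$,
$$\hat C_{n,h}(u,v)=\iint C_n\big(\tau_{hx}(u),\tau_{hy}(v)\big)k(x)k(y)\,dx\,dy.$$
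A change of variables gives $\ell_w(\hat C_{n,h})=\ell_{w_h}(C_n)$, where
$$w_h(u,v)=\iint w\big(\tau_{-hx}(u),\tau_{-hy}(v)\big)\,\tau'_{-hx}(u)\,\tau'_{-hy}(v)\,k(x)k(y)\,dx\,dy$$
on a fixed compact neighbourhood of the support of $w$, and $w_h=0$ elsewhere. As $h\to0$, $w_h\to w$ uniformly.

Since $C$ is Lipschitz, (3.1) implies $\sqrt n\|C_n-C\|_\infty\le3\|\widetilde{\mathbb C}_n\|_\infty+2$. Together with (F1), this gives
$$\ell_w(\sqrt n\hat D_{n,h})=S_n(w)-\mathbb ES_n(w)+O\big(\|w_h-w\|_1(1+\|\widetilde{\mathbb C}_n\|_\infty)\big),$$
which proves the second assertion.

**Verification of (P.iii).** Let $\mathcal X=\sum_{i\le n}[f(u_i)\partial_{u_i}+g(v_i)\partial_{v_i}]$. Applying (2.1) to one observation at a time gives, for $\Phi\in C^1([0,1]^{2n})$,
$$\sqrt n\,\mathbb E[\mathbb G_ns\;\Phi]=-\mathbb E[\mathcal X\Phi].\tag{A.1}$$
Up to null sets, an atom of $\mathcal R_n$ has the form
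$$B=\{U_{\pi(1)}<\dots<U_{\pi(n)},\ V_{\pi'(1)}<\dots<V_{\pi'(n)}\}$$
for two permutations $\pi,\pi'$. Take a $C^1$ function $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\Phi_\epsilon=\prod_{i<n}\eta\Big(\frac{u_{\pi(i+1)}-u_{\pi(i)}}\epsilon\Big)\,\eta\Big(\frac{v_{\pi'(i+1)}-v_{\pi'(i)}}\epsilon\Big).$$
Then $\Phi_\epsilon\to\mathbb I_B$ boundedly as $\epsilon\to0$.

Applying $\mathcal X$ to a factor involving $u_i,u_j$ gives a term bounded by
$$\|\eta'\|_\infty\,\epsilon^{-1}\,|f(u_i)-f(u_j)|\;\mathbb I\{|u_i-u_j|\le\epsilon\}.$$
Since $\mathbb P(|U_i-U_j|\le\epsilon)\le2\epsilon$ and $f$ is uniformly continuous, its expectation tends to zero. The same holds in the second coordinate. Hence $\mathbb E|\mathcal X\Phi_\epsilon|\to0$.

Finally, $\mathcal X[\Psi(\mathbb G_nt)]=-\sqrt n\,\Gamma_n\Psi'(\mathbb G_nt)$. Insert $\Phi=\Phi_\epsilon\Psi(\mathbb G_nt)$ in (A.1) and let $\epsilon\to0$. We obtain
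$$\mathbb E[\mathbb I_B\,\mathbb G_ns\,\Psi(\mathbb G_nt)]=\mathbb E[\mathbb I_B\,\Gamma_n\Psi'(\mathbb G_nt)]$$
for every atom $B$, which is (P.iii). ∎
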